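# With Noisy Data, Tikhonov Regularization of Weakly Coercive Variational Inequalities Can Fail for Every Parameter Choice Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Y. He proved that, with exact data, the Tikhonov method for upper semicontinuous variational inequalities with compact convex values in $\mathbb R^n$ works under a very weak coercivity condition. We show that this theorem does not extend to noisy data. On every unbounded closed convex set of dimension at least two there is a $C^\infty$ mapping that satisfies the condition for every right-hand side, but for which no parameter choice rule, a priori or a posteriori, converges for all right-hand sides. This holds although the mapping and the noise level $\delta$ are known. For each $\kappa<1$ the example can be made to withstand a residual $\kappa\delta$ in the regularized problem, and the constant $1$ is sharp. For subanalytic mappings a logarithmic rule works. For polynomial equations of degree $d\ge2$ in a fixed number $n\ge2$ of variables, the exponent that keeps a regularized solution bounded has worst-case order $d^{n-1}$.

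## 1. Introduction

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:K\to2^{\mathbb R^n}$. We write $\mathrm{SOL}(F,K)$ for the set of points $x\in K$ at which some $x^*\in F(x)$ satisfies

$$\langle x^*,y-x\rangle\ge0,\quad\forall y\in K.\tag{1.1}$$

The Tikhonov method replaces $F$ by $F+\varepsilon I$ and lets $\varepsilon\to0+$. Without monotonicity, its analysis rests on a coercivity condition. With $K_r:=\{x\in K:\|x\|\le r\}$, two such conditions are the following; see [2, 3].

**(A)** For some $r>0$, each $x\in K\setminus K_r$ admits $y\in K$ with $\|y\|<\|x\|$ and $\inf_{x^*\in F(x)}\langle x^*,x-y\rangle\ge0$.

**(B)** For some $r>0$, each $x\in K\setminus K_r$ admits $y\in K_r$ with $\inf_{x^*\in F(x)}\langle x^*,x-y\rangle\ge0$.

Improving a result of Qi [4], Konnov [5] justified the method under (B). Related results cover multivalued problems [6], equilibrium problems [7] and Brézis pseudomonotone operators [8]. He replaced (B) by the strictly weaker condition (A).

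**Theorem 1.1** ([1, Corollary 3.9, Theorems 4.1 and 4.5]). *Suppose that $F$ is upper semicontinuous, has nonempty compact convex values and satisfies* (A). *Then $\mathrm{SOL}(F,K)\neq\emptyset$. The sets $\mathrm{SOL}(F+\varepsilon I,K)$, $0<\varepsilon\le1$, are nonempty and uniformly bounded, and their cluster points as $\varepsilon\to0+$ belong to $\mathrm{SOL}(F,K)$.*

A regularization method is meant to handle inexact data. Suppose that we want to solve the problem for $F-q$, but know only a vector $p$ with $\|p-q\|\le\delta$. For monotone problems the classical prescription is to let $\varepsilon\to0$ and $\delta/\varepsilon\to0$; see [9, 10]. The same prescription works under (B), as Proposition 3.1 shows. One might expect that (A) only requires a more careful choice of $\varepsilon$.

Theorem 4.1 shows that under (A) there may be no successful choice at all. On any unbounded $K$ with $\dim K\ge2$, we construct one smooth mapping $F$ such that Theorem 1.1 applies to $F-q$ for every $q$, while every rule fails to converge for some $q$. The rule may use $F$, $K$, $p$ and $\delta$ in any way. It may inspect all regularized solutions for all parameters before selecting one. Corollary 4.2 shows that the restrictions on $K$ are necessary, and that the obstruction disappears exactly when the residual allowed in the regularized problem reaches $\delta$.

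The closest negative result we know is the Bakushinskii veto [11]. It excludes rules that ignore $\delta$ for ill-posed linear problems, and it does not carry over to random noise in general [12]. Here $\delta$ is known, the dimension may be two, and the failure persists under Gaussian noise. The link between regularizability and Baire's theory goes back to Vinokurov (see [13]), and our last step is a category argument in that spirit.

The example cannot be real analytic on a semialgebraic set: by Theorem 4.4, the choice $\varepsilon=1/|\log\delta|$ works under (A) whenever the graph of $F$ is subanalytic. Even then, passing from (B) to (A) has a cost. By Theorem 4.5, a quadratic equation in $n$ variables may need $\delta=O(\varepsilon^{2^{n-1}})$ for its regularized solutions to stay bounded.

## 2. Preliminaries

Throughout, $K\subset\mathbb R^n$ is nonempty, closed and convex, and $F$ is upper semicontinuous on $K$ with nonempty compact convex values. For $p\in\mathbb R^n$ and $\varepsilon\ge0$, put

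$$S(p,\varepsilon):=\mathrm{SOL}(F-p+\varepsilon I,K),\qquad S(p):=S(p,0).\tag{2.1}$$

**Definition 2.1.** Let $\kappa\ge0$. A *Tikhonov rule with tolerance $\kappa$* is any mapping $R:\mathbb R^n\times(0,1)\to K$ such that, for each $(p,\delta)$,

$$R(p,\delta)\in S(p',\varepsilon)\quad\text{for some }\varepsilon\ge0\text{ and some }p'\text{ with }\|p'-p\|\le\kappa\delta.\tag{2.2}$$

We say that $R$

(i) *converges at $q$* if $\sup_{\|p-q\|\le\delta}\operatorname{dist}(R(p,\delta),S(q))\to0$ as $\delta\to0+$;

(ii) *converges in probability at $q$* if each $R(\cdot,\delta)$ is Borel and $\operatorname{dist}(R(q+\delta\xi,\delta),S(q))\to0$ in probability as $\delta\to0+$, where $\xi$ is a standard Gaussian vector.

Tolerance $0$ means that the regularized problem is solved exactly. Neither notion of convergence requires the outputs to be bounded or to approach a particular solution.

**Lemma 2.2.** *The set $\{(p,\varepsilon,x):x\in S(p,\varepsilon)\}$ is closed. In particular, if $p^j\to q$, $\varepsilon_j\to0$ and the points $x^j\in S(p^j,\varepsilon_j)$ are bounded, then $\operatorname{dist}(x^j,S(q))\to0$.*

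*Proof.* The mapping $F$ is locally bounded and has a closed graph. We can therefore pass to the limit in the defining inequality along a subsequence. The second assertion follows by compactness. □

**Lemma 2.3.** *Let $0\ne x\in\operatorname{int}K$, and suppose that $w+\varepsilon x\neq0$ for all $\varepsilon>0$. Then some $y\in K$ satisfies $\|y\|<\|x\|$ and $\langle w,x-y\rangle\ge0$.*

*Proof.* Put $g=x$ if $w=0$, and $g=x/\|x\|+w/\|w\|$ otherwise. Then $\langle g,x\rangle>0$ and $\langle g,w\rangle\ge0$. Take $y=x-tg$ with $t>0$ small. □

We also use the following case of the Łojasiewicz inequality; see [14, Section 6].

**Lemma 2.4.** *If $\varphi:[0,1]\to\mathbb R$ is continuous, subanalytic and positive on $(0,1]$, then $\varphi(\varepsilon)\ge c_0\varepsilon^N$ on $[0,1]$ for some $c_0,N>0$.*

## 3. Coercivity Conditions and the Main Example

We first record the standard estimate that makes noise harmless under (B).

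**Proposition 3.1.** (i) *If $F-q$ satisfies* (B) *with radius $r$, $\|p-q\|\le\delta$ and $\varepsilon>0$, then $\emptyset\ne S(p,\varepsilon)\subset K_{r+2\delta/\varepsilon}$.*

(ii) *If $K$ is bounded or $\dim K\le1$, then* (A) *implies* (B).

*Proof.* (i) Let $x\in K$ with $\|x\|>r+2\delta/\varepsilon$, and take $y$ from (B). For all $x^*\in F(x)$,

$$\langle x^*-p+\varepsilon x,x-y\rangle\ge\varepsilon\|x\|(\|x\|-r)-2\delta\|x\|>0.$$

Hence $x\notin S(p,\varepsilon)$. Moreover, $F-p+\varepsilon I$ satisfies (A), so Theorem 1.1 gives a solution.

(ii) For bounded $K$, condition (B) is vacuous when $r$ is large. Suppose that $\dim K=1$, and let $y_0$ be the point of least norm in $K$. If $x,y\in K$ and $\|y\|<\|x\|$, then $x-y_0$ is a positive multiple of $x-y$. So $y_0$ can always be used in (A), which gives (B). □

On all other sets, (A) permits the following behavior. For certain right-hand sides $q_a$, noise in a suitable direction leaves only one small region in which a regularized solution can be close to $S(q_a)$. That region is far from the solution sets of other right-hand sides arbitrarily close to $q_a$.

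**Theorem 3.2.** *Let $K$ be unbounded with $\dim K\ge2$, and let $0\le\kappa<1$. There exist*

- *a $C^\infty$ mapping $F:\mathbb R^n\to\mathbb R^n$ and a number $\sigma>0$,*
- *a closed ball $W$ of positive radius inside the open unit ball,*
- *a nonempty compact set $C_0\subset\mathbb R$ without isolated points, a countable dense set $E\subset C_0$, and a continuous mapping $v\mapsto q_v$ from $C_0$ to $\mathbb R^n$,*

*with the following properties.*

(i) *$F-q$ satisfies* (A) *on $K$ for every $q\in\mathbb R^n$.*

(ii) *For each $a\in E$ there is $\gamma_a>0$ such that, for all $\delta>0$ and $\varepsilon\ge0$, the conditions*

$$\operatorname{dist}(p,q_a+\delta W)\le\kappa\delta,\qquad x\in S(p,\varepsilon),\qquad\operatorname{dist}(x,S(q_a))<\gamma_a\tag{3.1}$$

*imply that $\operatorname{dist}(x,S(q_v))\ge\sigma$ for all $v\in C_0\setminus E$.*

*Proof.* After an orthogonal change of coordinates, $K=\bar K\times\{b\}$, where $\bar K\subset\mathbb R^{\dim K}$ has nonempty interior. Suppose that the theorem holds for $\bar K$. Let $F$ ignore the remaining coordinates, and pad its values, the vectors $q_v$ and the center of $W$ with zeros. The remaining coordinates affect neither the variational inequalities nor the comparison of norms in (A), so the theorem holds for $K$. We may thus assume that $\operatorname{int}K\ne\emptyset$ and $n\ge2$.

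*Step 1: coordinates.* Put $\rho=(1-\kappa)/4$. Choose orthonormal coordinates in which $e_1$ is a recession direction of $K$ and

$$x^0=\alpha e_1+\beta e_2\in\operatorname{int}K,\qquad\beta>0.$$

By moving $x^0$ along $e_1$, arrange that $\alpha>\beta/\rho$. Let $\pi$ be the orthogonal projection onto $\operatorname{span}(e_3,\dots,e_n)$, with $\pi=0$ if $n=2$. For $0<\eta<1/3$, define three functions of $x$ on the half-space $\{x_2>0\}$:

$$s=\frac1\eta\Big(\frac{\beta x_1}{x_2}-\alpha\Big),\qquad u=\frac1\eta\Big(1-\frac\beta{x_2}\Big),\qquad z=\frac{\beta\,\pi x}{\eta x_2}.\tag{3.2}$$

They satisfy

$$x-x^0=\eta\,(se_1+ux+z).\tag{3.3}$$

Within this half-space, let

$$\Omega=\{s\ge-2,\ |u|\le3,\ \|z\|\le2\},\qquad\Omega_0=\{s>-1,\ |u|<2,\ \|z\|<1\}.$$

The set $\Omega$ is the sum of the ray $\mathbb R_+e_1$ and the compact set $\Omega\cap\{s=-2\}$. The latter shrinks to $x^0$ as $\eta\to0$. Hence $\Omega$ is closed in $\mathbb R^n$, and we can fix $\eta$ so that

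$$\Omega\subset\operatorname{int}K\cap\{x_1/x_2>1/\rho\}.\tag{3.4}$$

In $\Omega$, the conditions $\|x\|\to\infty$, $x_1\to\infty$ and $s\to\infty$ are equivalent. Let $L$ be the maximum of $x_1$ on $\Omega\cap\{s\le0\}$.

*Step 2: the mapping.* Let $C\subset[0,1]$ be the middle-thirds Cantor set. Enumerate its bounded gaps as $I_k=(a_k,b_k)$, $k\ge1$, with midpoints $m_k$ and half-lengths $l_k$. Take a smooth function $g\ge0$ on $\mathbb R$ whose zero set is $[0,1]\setminus\bigcup_k(m_k,b_k)$, and put $c(v)=\int_0^vg$.

A nondegenerate interval on which $g$ vanishes must meet some $I_k$, and it cannot contain a whole gap. Since gaps accumulate at $a_k$ from the left, the interval lies in $[a_k,m_k]$. Thus $c$ is nondecreasing, $c(v)$ has the sign of $v$, and

$$\text{the level sets of }c\text{ with more than one point are exactly the intervals }[a_k,m_k].\tag{3.5}$$

Choose smooth Lipschitz functions $m:\mathbb R\to[0,1]$ and $l:\mathbb R\to(0,1]$ with $m=0$ on $(-\infty,L]$ and

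$$m=m_k,\quad l=l_k\qquad\text{on }[L+3k-1,L+3k+1],\quad k\ge1.$$

Let $\omega$ be smooth, odd and nondecreasing, with $\omega=0$ on $[-1,1]$ and $\omega(2)=2$. Define

$$V(x)=m(x_1)+l(x_1)u+\omega(u).\tag{3.6}$$

This function is bounded and Lipschitz on the slab $\{|u|\le3\}$.

For $k\ge1$, choose a smooth $\psi_k\ge0$ that is positive exactly on $I_k$ and whose derivatives of orders $0,\dots,k$ are bounded by $2^{-k}$. Choose a smooth $\psi_0\ge0$ that vanishes on $[0,1]$ and is at least $1$ outside $(-1,2)$. Let $h(s)=-e^{1/s}$ for $s<0$ and $h(s)=0$ for $s\ge0$. Then

$$\mu(x)=h(s)+\big(\psi_0(V)+\|z\|^2\big)\tanh s+\sum_{k\ge1}\psi_k(V)\tanh(x_1-L-3k)\tag{3.7}$$

is smooth on the half-space.

Finally, let $\theta$ be a smooth function on the half-space with values in $[0,1]$, equal to $1$ on $\Omega_0$ and to $0$ outside $\Omega$. Put

$$H_1=-\theta\,c(V)+(1-\theta)s,\qquad H_2=\theta\mu+(1-\theta)u,\tag{3.8}$$

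and

$$F(x)=\begin{cases}H_1e_1+H_2x+z,&x_2>0,\\ (x-x^0)/\eta,&x\notin\Omega.\end{cases}\tag{3.9}$$

The two open sets in (3.9) cover $\mathbb R^n$, and the formulas agree on their intersection by (3.3). So $F$ is $C^\infty$.

For $x\in\Omega\subset\operatorname{int}K$, the relation $x\in S(p,\varepsilon)$ means that $F(x)+\varepsilon x=p$. This is equivalent to

$$H_1=p_1-\frac{p_2x_1}{x_2},\qquad H_2+\varepsilon=\frac{p_2}{x_2},\qquad z=\pi p-\frac{p_2}{x_2}\pi x.\tag{3.10}$$

Note that the first equation does not contain $\varepsilon$.

*Step 3: elementary properties.* The following statements hold in $\Omega$.

(a) If $s<0$, then $\mu<0$ and $V$ has the sign of $u$. Indeed, $x_1\le L$ in this case.

(b) If $|u|\ge2$, then $V$ has the sign of $u$ and $V\notin(-1,2)$. Consequently, $\psi_0(V)\ge1$ and $\mu$ has the sign of $s$.

(c) As $\|x\|\to\infty$, we have $\mu\ge(\psi_0(V)+\|z\|^2)\tanh s-o(1)$. Indeed, only indices with $L+3k>x_1$ contribute negative terms to the sum in (3.7).

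(d) If $\|x\|\to\infty$ in $\Omega\setminus\Omega_0$ and $H_1$ stays bounded, then $\liminf H_2\ge1$. To see this, note that $c(V)$ is bounded, so $\theta\to1$ by (3.8). Also, $|u|\ge2$ or $\|z\|\ge1$, so $\liminf\mu\ge1$ by (b) and (c).

*Step 4: proof of* (i). Fix $q$. We claim that $\Omega\cap\bigcup_{\varepsilon>0}S(q,\varepsilon)$ is bounded. Otherwise, take a sequence in this set with $s\to\infty$, and put $\tau=q_2/\beta$. By (3.2) and (3.10),

$$H_1=q_1-\tau\alpha-\tau\eta s,\qquad H_2+\varepsilon=\tau(1-\eta u).\tag{3.11}$$

Dividing the first equation by $s$ gives $1-\theta\to-\tau\eta$, so $\tau\le0$. The second equation and (c) then give

$$0<\varepsilon=\tau-\theta\mu-(\tau\eta+1-\theta)u\le\tau+o(1).$$

Hence $\tau=0$, so $H_1=q_1$ and $H_2=-\varepsilon<0$. By (d), the sequence eventually lies in $\Omega_0$, where these relations become $c(V)=-q_1$ and $\mu<0$.

When $s\ge0$, the inequality $\mu<0$ forces $V\in I_k$ and $x_1<L+3k$ for some $k$. By (3.5), a level set of $c$ meets at most one gap. So $k$ is constant and $x_1$ is bounded, a contradiction. This proves the claim.

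Lemma 2.3 now supplies the point $y$ required in (A) for all $x\in\Omega$ of large norm. For $x\in K\setminus\Omega$ of large norm, take $y=x^0$ and use

$$\langle F(x)-q,x-x^0\rangle\ge\|x-x^0\|\big(\|x-x^0\|/\eta-\|q\|\big)\ge0.$$

*Step 5: the solution sets.* Let $D=\{x\in\Omega\setminus\Omega_0:z=0\}$. At each point of $D$, either $s\le-1$ or $|u|\ge2$. In both cases $s\mu+u\,c(V)>0$, by (a) and (b). Moreover,

$$sH_2-uH_1=\theta\,\big(s\mu+u\,c(V)\big).$$

Hence $(H_1,H_2)\ne0$ at points of $D$ where $\theta>0$. Where $\theta=0$, we have $(H_1,H_2)=(s,u)\ne0$. Since $D$ is closed, (d) and compactness give $t_0\in(0,1)$ such that $\|(H_1,H_2)\|>t_0$ on $D$.

Let $|t|\le t_0$ and $x\in S(te_1)$. If $x\notin\Omega$, testing the variational inequality with $y=x^0+\eta te_1\in\Omega$ gives $-\|x-y\|^2\ge0$, which is impossible. So $x\in\Omega$, and (3.10) gives $z=0$ and $(H_1,H_2)=(t,0)$. In particular, $x\notin D$. We conclude that

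$$S(te_1)=\{x\in\Omega_0:z=0,\ c(V)=-t,\ \mu=0\},\qquad|t|\le t_0.\tag{3.12}$$

Choose an integer $j_0\ge1$ with $c(3^{-j_0})\le t_0$, and set

$$C_0=C\cap[0,3^{-j_0}],\qquad E=C_0\cap\{a_k:k\ge1\},\qquad q_v=-c(v)e_1.$$

Let $W$ be the closed ball with center $(1-2\rho)e_2$ and radius $\rho$. Choose $0<\sigma<\min\{1,\beta\}/2$ such that $|x_2-\beta|\le2\sigma$ implies $|u|<1$. Put

$$T_k=(L+3k)e_1+\beta e_2.$$

If $\|x-T_k\|\le2\sigma$, then $V(x)=m_k+l_ku\in I_k$. On the other hand, for $v\in C_0\setminus E$, relations (3.5) and (3.12) show that $V=v\in C$ on $S(q_v)$. Therefore

$$\operatorname{dist}(T_k,S(q_v))\ge2\sigma,\qquad k\ge1,\quad v\in C_0\setminus E.\tag{3.13}$$

*Step 6: proof of* (ii). Fix $a=a_k\in E$. On $S(q_a)$ we have $z=0$, $V\in[a_k,m_k]$ and $\mu=0$. By (a), it follows that $s\ge0$, that is, $\beta x_1-\alpha x_2\ge0$. By (3.6), also $|\omega(u)|\le1$, so $|u|$ is bounded by a constant smaller than $2$. In view of (3.2), all points within some fixed positive distance of $S(q_a)$ lie in $\Omega_0$.

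Consider sequences with $\delta_j>0$, $\varepsilon_j\ge0$ and

$$x^j\in S(q_a+\delta_jw^j,\varepsilon_j),\qquad\operatorname{dist}(w^j,W)\le\kappa,\qquad y^j\in S(q_a),\qquad\|x^j-y^j\|\to0.$$

We show that $x^j\to T_k$. For large $j$ we have $x^j\in\Omega_0$. Furthermore, $w^j_1\le\rho+\kappa<1$ and $w^j_2\ge1-3\rho-\kappa=\rho$. The first equation of (3.10) and (3.4) yield

$$c(V(x^j))-c(a_k)=\delta_j\Big(w^j_2\frac{x^j_1}{x^j_2}-w^j_1\Big)>0.$$

Thus $V(x^j)>m_k\ge V(y^j)$. Since $V$ is Lipschitz, $V(y^j)\to m_k$. For large $j$ it follows that $V(y^j)\in I_k$, and so

$$0=\mu(y^j)=\psi_k(V(y^j))\tanh(y^j_1-L-3k)$$

gives $y^j_1=L+3k$. By (3.6), $l_k|u(y^j)|\le|V(y^j)-m_k|\to0$. Together with $z(y^j)=0$, this gives $y^j\to T_k$, and hence $x^j\to T_k$.

Consequently, for sufficiently small $\gamma_a$, conditions (3.1) imply $\|x-T_k\|\le\sigma$. Now (ii) follows from (3.13). □

## 4. The Tikhonov Regularization with Noisy Data

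**Theorem 4.1.** *Let $K$ be unbounded with $\dim K\ge2$, and let $0\le\kappa<1$. There is a $C^\infty$ mapping $F:\mathbb R^n\to\mathbb R^n$ such that $F-q$ satisfies* (A) *on $K$ for every $q\in\mathbb R^n$, and such that, for every Tikhonov rule $R$ with tolerance $\kappa$,*

(i) *there is a right-hand side at which $R$ does not converge;*

(ii) *there is a right-hand side at which $R$ does not converge in probability.*

*Proof.* Take the objects of Theorem 3.2, and enumerate $E$ without repetition as $a(1),a(2),\dots$. Suppose that $U_j$ is a relatively open neighborhood of $a(j)$ in $C_0$ for each $j$. Since $C_0$ has no isolated points, every union $\bigcup_{j\ge J}U_j$ is open and dense, and $E$ is meager. Baire's theorem shows that

$$\text{some }v\in C_0\setminus E\text{ belongs to infinitely many }U_j.\tag{4.1}$$

For $0<\delta<1$, put

$$B_j(\delta)=\big\{p\in q_{a(j)}+\delta W:\operatorname{dist}(R(p,\delta),S(q_{a(j)}))<\gamma_{a(j)}\big\}.$$

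By (2.2) and Theorem 3.2(ii),

$$\operatorname{dist}(R(p,\delta),S(q_v))\ge\sigma\qquad\text{for }p\in B_j(\delta),\ v\in C_0\setminus E.\tag{4.2}$$

(i) We may assume that $R$ converges at every $q_{a(j)}$. Then there are $\delta_j<1/j$ and $p^j\in B_j(\delta_j)$. As $W$ lies in the open unit ball, the set

$$U_j=\{v\in C_0:\|p^j-q_v\|<\delta_j\}$$

is an open neighborhood of $a(j)$. Take $v$ from (4.1). For infinitely many $j$, the vector $p^j$ is within $\delta_j$ of $q_v$, while $R(p^j,\delta_j)$ is at distance at least $\sigma$ from $S(q_v)$. So $R$ does not converge at $q_v$.

(ii) We may assume that $R$ converges in probability at every $q_{a(j)}$. Put $\nu=\frac12\mathbb P(\xi\in W)>0$. There are $\delta_j<1/j$ such that $a(j)$ belongs to

$$U_j=\{v\in C_0:\mathbb P(q_v+\delta_j\xi\in B_j(\delta_j))>\nu\}.$$

This set is open, because the Gaussian probability of a fixed Borel set depends continuously on the mean. Take $v$ from (4.1). By (4.2), for infinitely many $j$ the error at $q_v$ with noise level $\delta_j$ is at least $\sigma$ with probability greater than $\nu$. □

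**Corollary 4.2.** *For given $K$ and $\kappa\ge0$, the following statements are equivalent.*

(i) *Every upper semicontinuous $F$ with nonempty compact convex values, such that $F-q$ satisfies* (A) *for all $q$, admits a Tikhonov rule with tolerance $\kappa$ that converges at all $q$.*

(ii) *$K$ is bounded, or $\dim K\le1$, or $\kappa\ge1$.*

*Proof.* Theorem 4.1 shows that (i) implies (ii).

If $K$ is bounded or $\dim K\le1$, choose any $R(p,\delta)\in S(p,\delta)$. This rule converges at every $q$ by Proposition 3.1 and Lemma 2.2.

If $\kappa\ge1$, let $R(p,\delta)$ be a point of least norm in $\bigcup_{\|p'-p\|\le\delta}S(p',\delta)$. This set is nonempty by Theorem 1.1 and closed by Lemma 2.2. When $\|p-q\|\le\delta$, it contains $S(q,\delta)$. Theorem 1.1 then bounds $\|R(p,\delta)\|$ independently of such $p$ and $\delta$, and Lemma 2.2 gives convergence at $q$. □

**Remark 4.3.** The rule for $\kappa\ge1$ is essentially the classical residual method. Thus the problems in Theorem 4.1 can be solved stably, and the obstruction is specific to the Tikhonov method. If $F-q$ satisfies (B) for all $q$, the choice $\varepsilon=\delta$ with tolerance $0$ always converges. So the step from (B) in [5] to (A) in [1], which is valid for exact data, loses the regularizing property.

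We next show that the property is recovered for subanalytic mappings. These include restrictions to semialgebraic $K$ of mappings that are real analytic on $\mathbb R^n$.

**Theorem 4.4.** *Suppose that the graph of $F$ is subanalytic in $\mathbb R^{2n}$ and that $F-q$ satisfies* (A). *Then there are $M,c_0,N>0$ such that*

$$S(p,\varepsilon)\cap K_M\neq\emptyset\qquad\text{whenever }0<\varepsilon\le1\text{ and }\|p-q\|\le c_0\varepsilon^N.\tag{4.3}$$

*Consequently, for small $\delta$ and $\|p-q\|\le\delta$, points of least norm in $S(p,1/|\log\delta|)$ exist and are uniformly bounded. Their distance to $S(q)$ tends to zero with $\delta$, uniformly in $p$.*

*Proof.* Take $r$ from (A), and choose $M>r$ with $K_M\ne\emptyset$. Let $X=\{(x,x^*):x\in K,\ \|x\|=M,\ x^*\in F(x)\}$, and put

$$\varphi(\varepsilon)=\min_{(x,x^*)\in X}\ \max_{y\in K_M}\ \langle x^*-q+\varepsilon x,x-y\rangle,$$

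with $\varphi=1$ if $X$ is empty. The sets $X$ and $K_M$ are compact and subanalytic, so $\varphi$ is continuous and subanalytic on $[0,1]$. For the point $y$ given by (A), the inner product is at least $\varepsilon M(M-\|y\|)$. Hence $\varphi>0$ on $(0,1]$.

The variational inequality for $F-p+\varepsilon I$ on the compact convex set $K_M$ has a solution $x$. If $\|x\|=M$, then $\varphi(\varepsilon)\le2M\|p-q\|$. So $\|x\|<M$ whenever $2M\|p-q\|<\varphi(\varepsilon)$, and then $x\in S(p,\varepsilon)$ by convexity of $K$. Lemma 2.4 gives (4.3). The last assertions follow from $\delta|\log\delta|^N\to0$ and Lemma 2.2. □

For polynomial equations we can determine the order of the exponent $N$. We absorb $q$ into $F$. The upper bound uses a standard deformation technique of effective real algebraic geometry, as in [15]. The example adapts the chains of powers familiar from Łojasiewicz exponents [16].

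**Theorem 4.5.** *Let $K=\mathbb R^n$, $n\ge2$ and $d\ge2$.*

(i) *If $F$ is a polynomial mapping of degree at most $d$ satisfying* (A), *then there are $M,c_0>0$ such that $S(p,\varepsilon)\cap K_M\ne\emptyset$ for all small $\varepsilon>0$ and all $p$ with $\|p\|\le c_0\varepsilon^{2(2d)^{n-1}}$.*

(ii) *If $d=2$ or $d$ is odd, there are a polynomial mapping $F$ of degree at most $d$ satisfying* (A) *and a number $c_0>0$ with the following property. For all small $\varepsilon>0$ and all $\delta>0$, the set $S(\delta e_n,\varepsilon)$ consists of one point, whose norm is at least $c_0\,\delta\,\varepsilon^{-d^{n-1}}$.*

*Proof.* (i) Take $r$ from (A), and let $Q=[-r-1,r+1]^n$. By (A), $F+tI$ has no zero on $\partial Q$ for any $t>0$. Hence, for $\varepsilon>0$, the linear homotopy from $F+\varepsilon I$ to $I$ has no zero there, and $F+\varepsilon I$ has Brouwer degree $1$ on $Q$. Put

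$$P(x,\varepsilon)=\|F(x)+\varepsilon x\|^2,\qquad\varphi(\varepsilon)=\min_{x\in\partial Q}P(x,\varepsilon)>0.$$

Then $S(p,\varepsilon)$ meets $Q$ whenever $\|p\|^2<\varphi(\varepsilon)$. It suffices to bound $\varphi(\varepsilon)$ below by a positive multiple of $\varepsilon^{4(2d)^{n-1}}$ for small $\varepsilon$.

Fix a face of $Q$ of dimension $k\le n-1$, with free coordinates $y\in\mathbb R^k$. In its relative interior, the critical points of $\lambda P+\sum_ix_i^{2d+1}/(2d+1)$ satisfy

$$y_i^{2d}=-\lambda\,\partial_{y_i}P,\qquad i=1,\dots,k.\tag{4.4}$$

Give $y_i$, $\varepsilon$ and $\lambda$ the weights $1$, $d-1$ and $0$, respectively. Then $P$ has weight at most $2d$. Replacing the left side of (4.4) by the right side lowers the degree in $y$ and does not raise the weight.

Let $\alpha,\beta$ range over $\{0,\dots,2d-1\}^k$. Repeated substitution gives, modulo (4.4),

$$P\,y^\alpha\equiv\sum_\beta G_{\alpha\beta}(\lambda,\varepsilon)\,y^\beta,$$

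where the nonzero polynomials $G_{\alpha\beta}$ satisfy $(d-1)\deg_\varepsilon G_{\alpha\beta}\le2d+|\alpha|-|\beta|$. The differences $|\alpha|-|\beta|$ cancel in each term of a determinant. Thus

$$\Delta(T,\lambda,\varepsilon)=\det(TI-G)$$

is a nonzero polynomial of degree at most $\frac{2d}{d-1}(2d)^k\le4(2d)^{n-1}$ in $\varepsilon$. At a solution of (4.4), the nonzero vector $(y^\alpha)_\alpha$ is an eigenvector of $G$ with eigenvalue $P$, so $\Delta(P,\lambda,\varepsilon)=0$. Let $\chi(T,\varepsilon)\not\equiv0$ be the coefficient of the highest power of $\lambda$ in $\Delta$.

Now fix $\varepsilon$, and let $x_\lambda$ minimize $\lambda P+\sum_ix_i^{2d+1}/(2d+1)$ on $\partial Q$. As $\lambda\to\infty$, we have $P(x_\lambda,\varepsilon)\to\varphi(\varepsilon)$. Along a subsequence, $x_\lambda$ stays in the relative interior of one face. Dividing $\Delta$ by its highest power of $\lambda$ and passing to the limit gives $\chi(\varphi(\varepsilon),\varepsilon)=0$ for that face.

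Write $\chi=T^j(\chi_0(\varepsilon)+T\chi_1(T,\varepsilon))$ with $\chi_0\not\equiv0$. Since $\varphi$ is positive and bounded on $(0,1]$, the equation gives $|\chi_0(\varepsilon)|\le c_1\varphi(\varepsilon)$, with $c_1$ independent of $\varepsilon\in(0,1]$. There are finitely many faces, and each $\chi_0$ vanishes at $0$ to order at most $4(2d)^{n-1}$. The required bound follows.

(ii) With the convention $x_0=1$, define

$$F_i(x)=x_i^2-x_i-(x_{i-1}-x_i)^d\quad(1\le i<n),\qquad F_n(x)=(x_{n-1}-1)x_n.$$

Let $\varepsilon>0$ and $\tau=1-\varepsilon$. The equation $F(x)+\varepsilon x=\delta e_n$ reads

$$x_i(x_i-\tau)=(x_{i-1}-x_i)^d\quad(1\le i<n),\qquad(x_{n-1}-\tau)x_n=\delta.\tag{4.5}$$

Consider the scalar equation $z(z-\tau)=(y-z)^d$ in the unknown $z$.

If $d=2$ and $y>\max\{\tau,0\}$, its only root is $z=y^2/(2y-\tau)$, which lies in $(\max\{\tau,0\},y)$.

If $d$ is odd and $|y|\le Y$, its roots are bounded independently of $\tau<1$. Indeed, for $z>\max\{1,Y\}$ the two sides have opposite signs, and a root $z<-Y$ satisfies $(|z|-Y)^d\le z^2+|z|$.

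In both cases, induction shows that $x_1,\dots,x_{n-1}$ in (4.5) are bounded independently of $\varepsilon$. For $1\le i<n$, the equality $x_i=\tau$ would imply $x_{i-1}=\tau$. Since $x_0\neq\tau$, we get $x_{n-1}\ne\tau$, so $x_n=0$ when $\delta=0$. Thus $\bigcup_{\varepsilon>0}S(0,\varepsilon)$ is bounded, and (A) follows from Lemma 2.3.

Now let $\varepsilon\le1/2$ be so small that $\tau^{d-1}\ge\varepsilon$, and let $\tau<y\le1$. We check that, for odd $d$ as well, the scalar equation has exactly one root, and that it lies in $(\tau,y)$.

- Signs exclude $z\ge y$ and $0\le z\le\tau$.
- If $z<0$, then $(y+|z|)^{d-1}\ge|z|$. This is clear when $y+|z|\ge1$, and otherwise $|z|<\varepsilon\le\tau^{d-1}$. Hence $(y-z)^d>|z|(|z|+\tau)=z(z-\tau)$.
- On $[\tau,y]$, the left side increases strictly from $0$ and the right side decreases strictly to $0$.

So (4.5) has exactly one solution, and

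$$0<x_i-\tau=\frac{(x_{i-1}-x_i)^d}{x_i}\le2(x_{i-1}-\tau)^d,\qquad1\le i<n.$$

Since $x_0-\tau=\varepsilon$, it follows that $0<x_{n-1}-\tau\le c_0^{-1}\varepsilon^{d^{n-1}}$ for some $c_0>0$ depending only on $n$ and $d$. The last equation of (4.5) completes the proof. □

**Remark 4.6.** Consider the choice $\varepsilon=\delta^{1/N}$ for polynomial equations of degree at most $d$ satisfying (A). If $N>2(2d)^{n-1}$, the regularized solutions of least norm stay bounded and approach the solution set. If $N<d^{n-1}$ and $d$ is odd or equal to $2$, they can tend to infinity and so have no cluster point. For even $d\ge4$ the example of degree $d-1$ applies. Hence, for fixed $n$, the critical exponent for boundedness has exact order $d^{n-1}$. Under (B), the exponent $N=1$ suffices in every dimension and for every degree.
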